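# Sampling from convex potentials with decreasing step sizes, when Moreau corrects Langevin

Claude

*Autonomous unpublished manuscript*

**Keywords:** unadjusted Langevin algorithm, Moreau–Yosida envelope, total variation, iteration complexity

**AMS subject classification:** primary 65C05, 65C40; secondary 60J05, 60H35

**Abstract.** We prove non-asymptotic total variation bounds for the Moreau–Yosida unadjusted Langevin algorithm (MYULA) with geometrically decreasing step sizes and a matched regularization parameter. The potential is only assumed to be convex with an $L$-Lipschitz gradient. When the envelope is applied to the whole potential, regularization compensates discretization, and the last iterate reaches precision $\varepsilon$ after $\tilde O(\sqrt d/\varepsilon+LD^2d^{1/3}\varepsilon^{-2/3})$ steps. Here $D^2$ measures the spread of the target and the distance of the starting point. In the setting of Durmus, Moulines and Pereyra, this replaces $L^2d^7\varepsilon^{-2}$ by $\sqrt d/\varepsilon+Ld^{7/3}\varepsilon^{-2/3}$. For condition number $\kappa$, it replaces the product $\kappa\sqrt d/\varepsilon$, which is optimal for constant parameters, by the sum $\sqrt d/\varepsilon+\kappa d^{1/3}\varepsilon^{-2/3}$. The term $\sqrt d/\varepsilon$ is necessary for every schedule, but disappears if the potential is first multiplied by an explicit constant.

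## 1 Introduction

Many Bayesian inverse problems require samples from a density $\pi\propto e^{-U}$ on $\mathbb R^d$, where $d$ is large and $U$ has the following form.

**H1.** $U=f+g$, with $f$ and $g$ convex and bounded below. The gradient of $f$ is $L_f$-Lipschitz, $g$ is lower semi-continuous, and $0<\int e^{-g}<\infty$.

Durmus, Moulines and Pereyra [2016], cited below as [DMP], replace $g$ by its Moreau–Yosida envelope $g^\lambda$. They then run the unadjusted Langevin algorithm (ULA) on $V=f+g^\lambda$, whose gradient is Lipschitz with constant $L\le L_f+1/\lambda$. Their main result, [DMP, Theorem 3], bounds the total variation distance between the last iterate and $\mu\propto e^{-V}$. When $V$ grows at least at a fixed linear rate, it gives precision $\varepsilon$ in $\tilde O(L^2d^7\varepsilon^{-2})$ steps.

The exponent 7 was lowered to 5 in Durmus and Moulines [2017] and in the published version of [DMP]. The analysis of Durmus et al. [2019] gives $O(Ld^3\varepsilon^{-4})$ for an average of the laws of the iterates. For strongly convex $V$ with condition number $\kappa$, Pedrotti and Whalley [2026] obtained $\tilde O(\kappa\sqrt d/\varepsilon)$ in the Wasserstein distance $W_2$, which is optimal for constant steps. Xin and Zhang [2026] obtained a nearly first-order $W_2$ bias, with a coefficient logarithmic in $1/\lambda$, for strongly convex $f$ and Lipschitz $g$.

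Higher orders are known for other discretizations of the overdamped diffusion, in $W_2$ and under strong convexity. Srinivasan and Nagaraj [2025] treat the Poisson midpoint method. Chen et al. [2026a] prove $\tilde O(\kappa^{4/3}d^{1/3}\varepsilon^{-2/3})$ for Heun's method; this is the closest result to ours. In relative entropy, and hence in total variation, Altschuler and Chewi [2024] obtain the order $\sqrt d/\varepsilon$ for the overdamped randomized midpoint method.

We show that MYULA itself can beat the product $\kappa\sqrt d/\varepsilon$, and that the improvement holds in total variation and without strong convexity. Only its parameters are changed. With our schedule and the envelope of the whole potential, the chain is conjugate to a trapezoidal scheme at a slightly higher temperature. Schemes of this type, and their exactness on Gaussian targets, are studied in Hodgkinson et al. [2021] and Klatzer et al. [2024]. Decreasing envelopes are used for annealing in Habring et al. [2025].

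Our claims concern unadjusted overdamped recursions. Samplers using momentum and rejection steps achieve smaller exponents; see Chen et al. [2026b].

Section 2 describes the algorithm, and Section 3 states the upper bounds. Lower bounds for Gaussian targets are in Section 4. Sections 5 to 7 contain the remaining proofs, with the central estimate in Section 6.

### Notations and conventions

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. For probability measures, $\|\nu-\nu'\|_{\rm TV}$ is the supremum of $|\nu(\phi)-\nu'(\phi)|$ over $\|\phi\|_\infty\le1$. The Wasserstein distance of order one, $\mathcal W(\nu,\nu')$, is the same supremum over ${\rm Lip}(\phi)\le1$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

If $F$ is convex with $L$-Lipschitz gradient, we use the inequality $|\nabla F|^2\le2L(F-\inf F)$ and cocoercivity:
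$$|\nabla F(x)-\nabla F(y)|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle .$$
In particular, ${\rm Id}-\gamma\nabla F$ is nonexpansive for $\gamma L\le2$.

## 2 MYULA with matched parameters

For convex $h$, the envelope is $h^\lambda(x)=\min_y\{h(y)+|x-y|^2/(2\lambda)\}$, and the minimizer is ${\rm prox}_h^\lambda(x)$. If $h$ is differentiable and $y={\rm prox}^\lambda_h(x)$, then
$$x=y+\lambda\nabla h(y),\qquad \nabla h^\lambda(x)=\nabla h(y).\tag{1}$$
Any Lipschitz constant of $\nabla h$ is also one of $\nabla h^\lambda$. As in [DMP, Section 3], the target is $\mu\propto e^{-V}$ with $V$ smooth.

**H2.** $V=f+h$, where $f,h$ are convex and bounded below, with gradients that are Lipschitz with constants $L_f,L_h$. Moreover $\int e^{-V}<\infty$. We set $L=L_f+L_h$.

For i.i.d. standard Gaussian vectors $(Z_k)$, consider
$$X_k=X_{k-1}-\gamma_k\{\nabla f(X_{k-1})+\nabla h^{\lambda_k}(X_{k-1})\}+\sqrt{2\gamma_k}\,Z_k .\tag{2}$$
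Three decompositions are of interest.

- With $(f,h)=(V,0)$, (2) is ULA.
- Under H1 with $h=g^\lambda$, we have $h^{\lambda_k}=g^{\lambda+\lambda_k}$. Then (2) is MYULA with parameter $\lambda+\lambda_k$. Each step uses one gradient of $f$ and one proximal map of $g$.
- With $(f,h)=(0,V)$, (2) is MYULA with the *full envelope*. This choice is available for every potential covered by [DMP, Theorem 3].

Given $\gamma>0$ and integers $N\ge2$ and $K\ge2\log_2N$, we use the schedule
$$q=2^{-1/N},\qquad\gamma_k=\gamma q^{k-1},\qquad\lambda_k=\frac{\gamma_k}{1+q},\qquad n=KN+1 .\tag{3}$$
The step size is halved every $N$ iterations, and $\gamma_k=\lambda_k+\lambda_{k+1}$. Put
$$\beta=\frac{2q}{1+q}\in[q,1],\qquad\tilde\mu\propto e^{-\beta V}.$$
The *rescaled chain* is (2)–(3) run with $(f/\beta,h/\beta)$ in place of $(f,h)$.

**Proposition 1.** *Assume H2 and (3).*

*(a) For the full envelope, $Y_k={\rm prox}_V^{\lambda_{k+1}}(X_k)$ satisfies*
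$$Y_k=Y_{k-1}-\frac{\gamma_k}2\{\beta\nabla V(Y_{k-1})+\beta\nabla V(Y_k)\}+\sqrt{2\gamma_k}\,Z_k .$$

*(b) $\|\tilde\mu-\mu\|_{\rm TV}\le\sqrt d/N$.*

*Proof.* See Section 5. □

## 3 Main results

Let $Q_{i,k}$ be the transition kernel of (2) from time $i$ to time $k$, and let $x^\star$ minimize $V$. For a starting point $x$, set
$$D^2=|x-x^\star|^2+\int|y-x^\star|^2\mu(dy),\qquad\Theta=\min V-\inf f-\inf h,$$
$$\mathsf E(\gamma)=\sqrt d\,(L\gamma)^{3/2}\log^2\frac1{L\gamma}+\gamma\sqrt{LL_f(d+\Theta)} .$$
The second term of $\mathsf E$ vanishes for the full envelope.

**Theorem 2.** *Assume H2 and (3), with $L\gamma\le1/8$. Let $x\in\mathbb R^d$, and let $M\ge1$ be an integer such that $N\gamma\ge102^2M^3D^2$. Then*
$$\|\delta_xQ_{0,n}-\mu\|_{\rm TV}\le C\Big\{2^{-M}+\frac{\sqrt d}N+\sqrt M\,\mathsf E(\gamma)\Big\}.$$
*For the rescaled chain, the same bound holds without the term $\sqrt d/N$.*

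*Proof.* See Section 7.1. □

The time scale $D^2$ can be reduced under strong convexity at large distances, the condition used in [DMP, Theorem 4].

**H3.** There exist $R\ge0$, $m>0$ and $F\in\{f,h\}$ such that $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge2m|x-y|^2$ whenever $|x-y|\ge R$.

**Theorem 3.** *Assume H2, H3 and (3), with $L\gamma\le1/8$ and $N\gamma\ge T_{\rm s}:=R^2+1/m$. Then for all $x\in\mathbb R^d$,*
$$\|\delta_xQ_{0,n}-\mu\|_{\rm TV}\le C\Big\{\big(\sqrt d+\sqrt m\,|x-x^\star|\big)e^{-cN\gamma/T_{\rm s}}+\frac{\sqrt d}N+\mathsf E(\gamma)\Big\}.$$
*For the rescaled chain, the same bound holds without the term $\sqrt d/N$.*

*Proof.* See Section 7.2. □

**Corollary 4.** *Let $T=D^2$ under H2, or $T=T_{\rm s}$ under H2 and H3. For $\varepsilon\in(0,1/2)$, the parameters in (3) can be chosen so that $\|\delta_xQ_{0,n}-\mu\|_{\rm TV}\le\varepsilon$ with*
$$n=\tilde O\Big(\frac{\sqrt d}\varepsilon+\frac{LT\,d^{1/3}}{\varepsilon^{2/3}}+\frac{T\sqrt{LL_f(d+\Theta)}}\varepsilon\Big).\tag{4}$$
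*The third term is absent for the full envelope, and the first is absent for the rescaled chain.*

*Proof.* Take $M=\lceil\log_2(C/\varepsilon)\rceil$ and the largest $\gamma\le1/(8L)$ with $C\sqrt M\,\mathsf E(\gamma)\le\varepsilon$. Take $N$ equal to $T/\gamma$ times a sufficiently large logarithmic factor. If the chain is not rescaled, increase $N$ to at least $C\sqrt d/\varepsilon$. Finally take $K=\lceil2\log_2N\rceil$. □

The growth condition in [DMP] is $V(y)-V(x^\star)\ge\rho|y-x^\star|$ for $|y-x^\star|\ge R_{\rm c}$. Take $x=x^\star=0$. Integration by parts gives $\int|y|\langle\nabla V(y),y\rangle\mu(dy)=(d+1)\int|y|\mu(dy)$. By convexity, $\rho(D^2-R_{\rm c}^2)\le(d+1)D$, so $D\le R_{\rm c}+(d+1)/\rho$. This yields Table 1.

| Result | Iterations |
|---|---|
| [DMP, Theorem 3] | $L^2d^7\varepsilon^{-2}$ |
| Durmus and Moulines [2017] | $L^2d^5\varepsilon^{-2}$ |
| Durmus et al. [2019], averaged law | $Ld^3\varepsilon^{-4}$ |
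| Theorem 2, full envelope | $\sqrt d\,\varepsilon^{-1}+Ld^{7/3}\varepsilon^{-2/3}$ |
| Theorem 2, full envelope, rescaled | $Ld^{7/3}\varepsilon^{-2/3}$ |

Table 1: Convex $V$, total variation, fixed $\rho$ and $R_{\rm c}$. Logarithms are omitted.

| Result | Distance | Iterations |
|---|---|---|
| Pedrotti and Whalley [2026], ULA | $\sqrt m\,W_2$ | $\kappa\sqrt d\,\varepsilon^{-1}$ |
| Chen et al. [2026a], Heun | $\sqrt m\,W_2$ | $\kappa^{4/3}d^{1/3}\varepsilon^{-2/3}$ |
| Theorem 3, full envelope | TV | $\sqrt d\,\varepsilon^{-1}+\kappa d^{1/3}\varepsilon^{-2/3}$ |
| Theorem 3, full envelope, rescaled | TV | $\kappa d^{1/3}\varepsilon^{-2/3}$ |

Table 2: Strongly convex $V$, with $R=0$ and $\kappa=L/(2m)$. Logarithms are omitted.

The full envelope needs no oracle beyond $\nabla V$. Indeed, ${\rm prox}_V^{\lambda_k}(z)$ is the fixed point of the contraction $y\mapsto z-\lambda_k\nabla V(y)$. After $j$ iterations from $z$, the error in the drift is at most $4^{-j}L|z-x^\star|$. For the exact chain, $\|X_k-x^\star\|^2\le|x-x^\star|^2+2dn\gamma$. By the chain rule for relative entropy and Pinsker's inequality, a logarithmic $j$ changes the final law by at most $\varepsilon$. Our entries in the tables therefore also count gradient evaluations.

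Like [DMP, Theorem 3], our theorems concern the smoothed target. If $g$ is $G$-Lipschitz and $V=f+g^\lambda$, then $\|\mu-\pi\|_{\rm TV}\le\lambda G^2$ by [DMP, Proposition 2]. For a fixed model and $\lambda=\varepsilon/G^2$, (4) gives $\tilde O(\varepsilon^{-5/3})$ iterations for $\pi$, compared with $\tilde O(\varepsilon^{-4})$ from [DMP]. This does not improve the exponent 1 that Xin and Zhang [2026] obtain for $\pi$ in $W_2$ under strong convexity.

## 4 Gaussian illustrations

The next result shows that the first term of (4) is necessary without rescaling. Hence Theorem 3 with the full envelope is optimal among all schedules, up to logarithms, when $R=0$ and $\kappa\le(\sqrt d/\varepsilon)^{1/3}$. It also shows that constant parameters cannot achieve the bounds of Table 2.

**Proposition 5.** *Consider (2) with arbitrary deterministic $\gamma_k>0$ and $\lambda_k\ge0$, where $f$ and $h$ are nonnegative multiples of $V=f+h$. Suppose that the law of $X_n$ is within $\varepsilon\le c$ of $\mu$ in total variation.*

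*(a) If $V(y)=|y|^2/2$ and $X_0=x$ with $|x|=\sqrt d$, then $n\ge c\sqrt d/\varepsilon$.*

*(b) Let $V(y,z)=(|y|^2+z^2/\kappa)/2$ on $\mathbb R^{d+1}$, with $\kappa\ge1$, and let $X_0=(x,\sqrt\kappa)$ with $|x|=\sqrt d$. If $\gamma_k$ and $\lambda_k$ are constant, then $n\ge c\kappa\sqrt d/\varepsilon$.*

*Proof.* (a) The recursion is $X_k=(1-c_k)X_{k-1}+\sqrt{2\gamma_k}Z_k$ with $0<c_k\le\gamma_k$. Put $\rho_k=\prod_{k<j\le n}(1-c_j)$. Then $X_n\sim\mathcal N(\rho_0x,v_nI)$, where $v_0=0$ and
$$v_k-1\ge(1-c_k)^2(v_{k-1}-1)+c_k^2 .$$
Since $\sum_kc_k\rho_k=1-\rho_0$, the Cauchy–Schwarz inequality gives $v_n-1\ge(1-\rho_0)^2/n-\rho_0^2$.

By Devroye et al. [2018, Theorems 1.1 and 1.2], the distance between $\mathcal N(a,vI)$ and $\mathcal N(0,I)$ is at least $c\min(1,|a|+\sqrt d\,|v-1|)$. Thus $|\rho_0|+|v_n-1|\le C\varepsilon/\sqrt d$, and (a) follows.

(b) The last inequality holds for the first $d$ coordinates. With constant parameters it forces $c_1<2$, and
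$$v_n=(1-\rho_0^2)\frac{2\gamma_1}{c_1(2-c_1)}\ge(1-\rho_0^2)(1+\gamma_1/2).$$
Hence $\gamma_1\le C\varepsilon/\sqrt d$. The last coordinate has mean $(1-c')^n\sqrt\kappa$ with $0<c'\le\gamma_1/\kappa$. This mean must be at most $\sqrt\kappa/2$, so $n\gamma_1\ge\kappa/2$. □

## 5 Proofs of Section 2

(a) By (1), $X_k=Y_k+\lambda_{k+1}\nabla V(Y_k)$ and $\nabla V^{\lambda_k}(X_{k-1})=\nabla V(Y_{k-1})$. Substitute these into (2) and use $\lambda_{k+1}=\gamma_k-\lambda_k=\beta\gamma_k/2$.

(b) If $Y$ has a log-concave density proportional to $e^{-F}$, then ${\rm Var}\,F(Y)\le d$ [Fradelizi et al., 2016, Theorem 2.3]. Let $\nu_b\propto e^{-bV}$ and $\|\phi\|_\infty\le1$. Then $|\partial_b\nu_b(\phi)|=|{\rm Cov}_{\nu_b}(\phi,V)|\le\sqrt d/b$. Integrate over $[\beta,1]$ and use $\log(1/\beta)\le1/N$. □

## 6 Quantitative bounds for diffusions with an oscillating envelope

We join the Langevin diffusion to the trapezoidal scheme by a family of diffusions with convex potentials, and differentiate along this family. The representation of a splitting scheme by a change of clock comes from Gyöngy and Krylov [2003]. Here the lag of the clock also serves as the envelope parameter.

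**G1.** $V$ is smooth, its derivatives of order at least two are bounded, $0\preceq\nabla^2V\preceq I$, $\min V=0$, and $\int e^{-V}<\infty$.

**G2.** $\gamma\le1/4$, and $\alpha:\mathbb R\to\mathbb R$ is smooth and supported in $[0,\tau]$. For all $t$, we have $\dot\alpha_t\le1$, $|\alpha_t|\le\gamma$ and $|\int_0^t\alpha|\le\gamma^2$.

For $|a|\le1/4$, the map ${\rm Id}+a\nabla V$ is a diffeomorphism. We can therefore extend the envelope to negative $a$ by
$$V^a(x)=V(y)+\tfrac a2|\nabla V(y)|^2,\qquad x=y+a\nabla V(y).$$
Differentiation gives
$$\nabla V^a(x)=\nabla V(y),\qquad0\preceq\nabla^2V^a\preceq2I,\qquad\partial_aV^a=-\tfrac12|\nabla V^a|^2 .\tag{5}$$
In particular $V^a$ is convex, with minimum $0$ at $x^\star$.

For $\theta\in[0,1]$, set $a_t=\theta\alpha_t$, $\sigma_t=1-\dot a_t$ and $b_t=\nabla V^{a_t}$. Consider
$$d\mathbf X_t=-\sigma_tb_t(\mathbf X_t)\,dt+\sqrt2\,dB_t,\qquad t\ge-1,\qquad\mathbf X_{-1}\sim\mu .\tag{6}$$
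Let $\nu_t$ be the law of $\mathbf X_t$. It equals $\mu$ if $t\le0$ or $\theta=0$. Write $\Lambda=\log(1/\gamma)$.

**Theorem 6.** *Assume G1 and G2. For $\theta=1$,*
$$\mathcal W(\nu_\tau,\mu)\le C\gamma^{3/2}\Lambda^2\sqrt{d(1+\tau)} .$$

The proof uses two lemmas, both uniform in $\theta$. Let $P_{u,t}$ be the transition operator of (6), and let $\mathbb E_u$ be conditional expectation given the past up to time $u$. Put
$$\xi_t=b_t(\mathbf X_t),\qquad A_t=\nabla b_t(\mathbf X_t),\qquad s_t=\nabla\log\nu_t(\mathbf X_t),\qquad r_t=s_t+\xi_t .$$
The matrix $A_t$ is symmetric, $0\preceq A_t\preceq2I$ and $|A_t|\le2\sqrt d$. By G2,
$$\sigma_t\ge1-\theta,\qquad\int_u^t\sigma\le t-u+2\gamma .\tag{7}$$
The Jacobian $J_{u,t}=\partial\mathbf X_t/\partial\mathbf X_u$ satisfies
$$\partial_tJ_{u,t}=-\sigma_tA_tJ_{u,t},\qquad\partial_uJ_{u,t}=\sigma_uJ_{u,t}A_u .\tag{8}$$
Its operator norm is thus at most $1$, and that of $I-J_{u,t}$ is at most $6\gamma$ when $t-u\le\gamma$.

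On bounded time intervals, the flow of (6) and its inverse have deterministically bounded spatial derivatives of every positive order. Condition on $B$, change variables and apply Jensen's inequality. This shows that $\nu_t$ has a smooth positive density with all moments, and that $\nabla^j\nu_t/\nu_t\in L^p(\nu_t)$ for all finite $j,p$, locally uniformly in $t$. These facts justify the differentiations and integrations by parts below.

**Lemma 7.** *Assume G1 and G2.*

*(a) For $u\le t$, $\|\xi_t-\xi_u\|\le\sqrt{8d(t-u)}+2(t-u)\|\xi_u\|$.*

*(b) $\int_{-1}^\tau\|\xi_t\|^2dt\le6d(1+\tau)$.*

*(c) $\int_0^\tau\|r_t\|^2dt\le C\gamma d(1+\tau)$.*

*Proof.* (a) Let $\dot z_t=-\sigma_tb_t(z_t)$ with $z_u=\mathbf X_u$. Itô's formula and the monotonicity of $b_t$ give $\|\mathbf X_t-z_t\|^2\le2d(t-u)$. By (5) and $\sigma_t+\dot a_t=1$,
$$\frac d{dt}b_t(z_t)=-\nabla b_t(z_t)\,b_t(z_t).\tag{9}$$
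Thus $|b_t(z_t)|$ is nonincreasing and $|b_t(z_t)-\xi_u|\le2(t-u)|\xi_u|$. The claim follows because $b_t$ is 2-Lipschitz.

(b) By Itô's formula and (5),
$$\frac d{dt}\mathbb EV^{a_t}(\mathbf X_t)=-\frac{1+\sigma_t}2\|\xi_t\|^2+\mathbb E\,{\rm tr}A_t .\tag{10}$$
Integrate, using $V^a\ge0$, ${\rm tr}A_t\le2d$ and $\mu(V)\le\int\langle\nabla V(y),y-x^\star\rangle\mu(dy)=d$.

(c) The derivative of $\int\nu_t\log\nu_t$ is $-\|s_t\|^2+\sigma_t\mathbb E\,{\rm tr}A_t$, and $\mathbb E\langle s_t,\xi_t\rangle=-\mathbb E\,{\rm tr}A_t$. Together with (10), this gives
$$\frac d{dt}\int(\log\nu_t+V^{a_t})\,\nu_t=-\|r_t\|^2+\dot a_t\Psi_t,\qquad\Psi_t=\tfrac12\|\xi_t\|^2-\mathbb E\,{\rm tr}A_t .$$
We have $a_0=a_\tau=0$, and $\nu_0=\mu$ minimizes $\int(\log\nu+V)\nu$. Therefore
$$\int_0^\tau\|r_t\|^2dt\le\int_0^\tau\dot a_t\Psi_t\,dt .\tag{11}$$

Let $u\le t\le u+\gamma$. Integrating by parts in the variable $\mathbf X_u$ gives $\mathbb E\,{\rm tr}(A_tJ_{u,t})=-\mathbb E\langle s_u,\xi_t\rangle$. Hence
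$$\Psi_t-\Psi_u=\mathbb E\langle r_u,\xi_t-\xi_u\rangle+\tfrac12\|\xi_t-\xi_u\|^2-\mathbb E\,{\rm tr}\{A_t(I-J_{u,t})\}.$$
With $\zeta_u=\sqrt{8d\gamma}+2\gamma\|\xi_u\|$, part (a) yields
$$|\Psi_t-\Psi_u|\le e_u:=\|r_u\|\zeta_u+\zeta_u^2/2+12\gamma d .$$

Let $\bar\Psi_t=\gamma^{-1}\int_{t-\gamma}^t\Psi$. Since $|\dot a|\le2-\dot a$, we have $\int_u^{u+\gamma}|\dot a|\le4\gamma$. By Fubini's theorem,
$$\int_0^\tau\dot a\Psi=\int_0^\tau\dot a(\Psi-\bar\Psi)-\frac1\gamma\int_0^\tau a_t(\Psi_t-\Psi_{t-\gamma})\,dt\le5\int_{-\gamma}^\tau e_u\,du .$$
Now $r_u=0$ for $u\le0$, and $\int_{-\gamma}^\tau\zeta_u^2du\le C\gamma d(1+\tau)$ by (b). Insert these facts into (11) and use $5\|r_u\|\zeta_u\le\|r_u\|^2/2+25\zeta_u^2/2$. □

Let $F:\mathbb R^d\to\mathbb R^d$ be smooth, with bounded derivatives of positive order. For $t\le v$, write $G_t=G_t^{F,v}=\nabla(P_{t,v}F)(\mathbf X_t)$ for the Jacobian matrix. The chain rule and Itô's formula give, for $u\le t\le v$,
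$$G_u=\mathbb E_u[G_tJ_{u,t}],\qquad F(\mathbf X_v)-\mathbb E_uF(\mathbf X_v)=\sqrt2\int_u^vG_t\,dB_t .\tag{12}$$
The first identity shows that $\|G_t\|$ is nondecreasing in $t$. The second then gives
$$\|G_t\|\le\frac{\|F(\mathbf X_v)-\mathbb E_uF(\mathbf X_v)\|}{\sqrt{2(v-t)}},\qquad u\le t<v .\tag{13}$$

The next lemma exploits the oscillation of $\alpha$ without using any modulus of continuity of $\nabla^2V$.

**Lemma 8.** *Assume G1 and G2. For an integer $j\in[0,\tau)$, let $I_j=[j,j+1]\cap[0,\tau]$ and $\omega_j^2=d+\int_{j-1}^j\|\xi_t\|^2dt$. For all $u<v$ in $I_j$ and all $F$ as above,*
$$\Big|\int_u^v\alpha_t\,\mathbb E\,{\rm tr}(G_t^{F,v}A_t)\,dt\Big|\le C\omega_j\gamma^{3/2}\Lambda^2\,\|F(\mathbf X_v)-\mathbb E_uF(\mathbf X_v)\| .$$

*Proof.* Write $\omega=\omega_j$. Lemma 7(a), averaged over starting times in $[j-1,j]$, gives $\sup_{I_j}\|\xi_v\|\le C\omega$. A second application gives $\|\xi_t-\xi_v\|\le C\omega\sqrt\gamma$ for $v\in I_j$ and $v\le t\le v+\gamma$.

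*Step 1.* We show that, for $u<v$ in $I_j$ and $v\le t\le v+\gamma$,
$$\|\mathbb E_u[A_t-A_v]\|\le C\omega\sqrt{\gamma/(v-u)} .\tag{14}$$
Consider the process $G$ associated with the field $P_{v,t}b_t-b_v$ at time $v$. The value of this field at $\mathbf X_v$ is $\mathbb E_v[\xi_t-\xi_v]$, and $G_v=\mathbb E_v[A_tJ_{v,t}]-A_v$. By (13) and $\|G_v\|\le4\sqrt d$,
$$\|G_l\|\le C\omega\min\{1,\sqrt{\gamma/(v-l)}\},\qquad u\le l<v .$$
By (8) and (12),
$$\mathbb E_uG_v=G_u+\int_u^v\sigma_l\,\mathbb E_u[G_lA_l]\,dl .$$
By (7), $\sigma$ has mass at most $3\gamma$ on each interval of length $\gamma$. The integral therefore has norm at most $C\omega\gamma(1+\sum_{1\le i\le1/\gamma}i^{-1/2})\le C\omega\sqrt\gamma$. Finally $|A_t(I-J_{v,t})|\le12\gamma\sqrt d$. Since $v-u\le1$, this proves (14).

*Step 2.* Let $S(u,v)=\int_u^v\alpha_tA_t\,dt$. We show that, for $u<v$ in $I_j$,
$$\|S(u,v)\|\le C\omega\gamma^{3/2}\Lambda\sqrt{v-u} .\tag{15}$$
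If $v-u\le\gamma$, then directly $|S(u,v)|\le2\omega\gamma^{3/2}\sqrt{v-u}$. Otherwise, put $p_t=\int_0^t\alpha$ and $\bar A_t=\gamma^{-1}\int_t^{t+\gamma}A$. Integration by parts gives
$$S(u,v)=\int_u^v\alpha_t(A_t-\bar A_t)\,dt+[p_t\bar A_t]_u^v-\frac1\gamma\int_u^vp_t(A_{t+\gamma}-A_t)\,dt .$$
Apply $\mathbb E_u$, and use (14) with $|\alpha|\le\gamma$ and $|p|\le\gamma^2$. In both cases,
$$\|\mathbb E_uS(u,v)\|\le C\omega\gamma^{3/2}\sqrt{v-u} .\tag{16}$$

We now use a doubling argument familiar from martingale approximation [Peligrad and Utev, 2005]. Let $\chi(l)$ be the supremum of $\|S(u,u+l)\|/\sqrt l$ over intervals of length $l$ in $I_j$. Split an interval of length $2l$ in two, expand the square, and condition at the midpoint in the cross term. By (16),
$$\chi(2l)^2\le\chi(l)^2+C\omega\gamma^{3/2}\chi(l),$$
so $\chi(2l)\le\chi(l)+C\omega\gamma^{3/2}$. Every length up to $1$ is reached from a length at most $\gamma$ by at most $C\Lambda$ doublings. This proves (15).

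*Step 3.* Return to the field $F$ of the statement, and let $\mathsf v=\|F(\mathbf X_v)-\mathbb E_uF(\mathbf X_v)\|$. By (13), the interval $[v-\gamma,v]\cap[u,v]$ contributes at most $C\sqrt d\,\gamma^{3/2}\mathsf v$.

Divide the rest of $[u,v]$ dyadically into at most $C\Lambda$ intervals $[t_1,t_2]$ with $t_2-t_1\le v-t_2$. On each of them, (12) gives
$$\int_{t_1}^{t_2}\alpha_t\,\mathbb E\,{\rm tr}(G_tA_t)\,dt=\mathbb E\,{\rm tr}\Big(G_{t_2}\int_{t_1}^{t_2}J_{t,t_2}\alpha_tA_t\,dt\Big).$$
By (8), the inner integral equals
$$S(t_1,t_2)-\int_{t_1}^{t_2}\sigma_tJ_{t,t_2}A_tS(t_1,t)\,dt .$$
Its norm is at most $C\omega\gamma^{3/2}\Lambda\sqrt{t_2-t_1}$, by (7) and (15). Since $\|G_{t_2}\|\le\mathsf v/\sqrt{t_2-t_1}$, each interval contributes at most $C\omega\gamma^{3/2}\Lambda\mathsf v$. □

*Proof of Theorem 6.* It suffices to test against a smooth 1-Lipschitz function $\phi$ whose derivatives of positive order are bounded. Set
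$$w_t=\nabla P_{t,\tau}\phi,\qquad W_t=w_t(\mathbf X_t),\qquad H_t=\nabla w_t(\mathbf X_t).$$
Differentiating the backward Kolmogorov equation gives
$$dW_t=\sigma_tA_tW_t\,dt+\sqrt2H_t\,dB_t .\tag{17}$$
Let $\mathcal D_j=\int_{I_j}(\sigma_t\mathbb E\langle W_t,A_tW_t\rangle+\|H_t\|^2)\,dt$. Itô's formula for $|W_t|^2$, which is the usual Bakry–Émery computation, and $|W_\tau|\le1$ give
$$\sum_j\mathcal D_j\le1/2 .\tag{18}$$

By (5), the derivative in $\theta$ of the drift of (6) is $\dot\alpha_tb_t+\sigma_t\alpha_t(\nabla b_t)b_t$. Hence
$$\partial_\theta\nu_\tau(\phi)=\int_0^\tau\big\{\dot\alpha_t\,\mathbb E\langle\xi_t,W_t\rangle+\sigma_t\alpha_t\,\mathbb E\langle A_t\xi_t,W_t\rangle\big\}\,dt .$$
Again by (5), $d\xi_t=(\Delta b_t(\mathbf X_t)-A_t\xi_t)\,dt+\sqrt2A_t\,dB_t$. Integration by parts in space gives
$$\mathbb E\langle\Delta b_t(\mathbf X_t),W_t\rangle=-\mathbb E\,{\rm tr}(H_tA_t)-\mathbb E\langle s_t,A_tW_t\rangle .$$
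Combining these two identities with (17), we find
$$\frac d{dt}\mathbb E\langle\xi_t,W_t\rangle=\sigma_t\mathbb E\langle A_t\xi_t,W_t\rangle-\mathbb E\langle r_t,A_tW_t\rangle+\mathbb E\,{\rm tr}(H_tA_t).$$
An integration by parts in time now yields the exact formula
$$\partial_\theta\nu_\tau(\phi)=\int_0^\tau\alpha_t\,\mathbb E\langle r_t,A_tW_t\rangle\,dt-\int_0^\tau\alpha_t\,\mathbb E\,{\rm tr}(H_tA_t)\,dt .\tag{19}$$

Let $\theta<1$. Since $|A_tW_t|^2\le2\langle W_t,A_tW_t\rangle$, (7) and (18) give $\int_0^\tau\|A_tW_t\|^2dt\le(1-\theta)^{-1}$. By Lemma 7(c), the first integral in (19) has absolute value at most
$$C\gamma^{3/2}\sqrt{d(1+\tau)}\,(1-\theta)^{-1/2}.$$

For the second integral, write $I_j=[j,j']$ and $F_v=(\nabla b_v)w_v$. For $t\in I_j$, Duhamel's formula reads $w_t=P_{t,j'}w_{j'}-\int_t^{j'}\sigma_vP_{t,v}F_v\,dv$. Therefore
$$H_t=G_t^{w_{j'},j'}-\int_t^{j'}\sigma_vG_t^{F_v,v}\,dv .$$
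By Fubini's theorem and Lemma 8, the contribution of $I_j$ is at most
$$C\omega_j\gamma^{3/2}\Lambda^2\Big\{\|W_{j'}-W_j\|+\int_{I_j}\sigma_v\|A_vW_v\|\,dv\Big\}\le C\omega_j\gamma^{3/2}\Lambda^2\sqrt{\mathcal D_j}.$$
The last step uses (17), $\int_{I_j}\sigma\le3/2$ and the Cauchy–Schwarz inequality. By Lemma 7(b) and (18), $\sum_j\omega_j\sqrt{\mathcal D_j}\le C\sqrt{d(1+\tau)}$. Integrating (19) over $\theta\in[0,1)$ finishes the proof. □

### Application to the trapezoidal scheme

**Corollary 9.** *Let $V$ be convex with $L$-Lipschitz gradient, and let $\mu\propto e^{-V}$ be a probability measure. Let $0<\gamma_1,\dots,\gamma_k\le\gamma\le1/(4L)$ have sum $\tau$. If $Y_0\sim\mu$ and*
$$Y_l=Y_{l-1}-\frac{\gamma_l}2\{\nabla V(Y_{l-1})+\nabla V(Y_l)\}+\sqrt{2\gamma_l}\,Z_l,$$
*then*
$$\mathcal W({\rm Law}(Y_k),\mu)\le C\sqrt d\,(L\gamma)^{3/2}\log^2\frac1{L\gamma}\,\sqrt{\tau+1/L} .$$

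*Proof.* Scaling space by $\sqrt L$ and time by $L$ reduces the problem to $L=1$. Convolution of $V$ with an even, compactly supported mollifier gives G1, up to an additive constant. As the mollifier shrinks, the potential and its gradient converge uniformly. Both $\mu$ and the law of $Y_k$ then converge in $\mathcal W$, so we may assume G1.

Let $t_l=\gamma_1+\dots+\gamma_l$. Define $\alpha^0_t=t-(t_{l-1}+t_l)/2$ on $[t_{l-1},t_l)$, and $\alpha^0=0$ outside $[0,\tau)$. All jumps of $\alpha^0$ are downward, $|\alpha^0|\le\gamma/2$ and $|\int_0^t\alpha^0|\le\gamma^2/8$. Let $\alpha$ be its convolution with a smooth probability density supported in $(0,\epsilon)$, where $\epsilon<\min_l\gamma_l$. Then G2 holds with $\tau+\epsilon$ in place of $\tau$.

Take $\theta=1$ in (6) and set $y_t=\mathbf X_t-\alpha_t\xi_t$, so that $\mathbf X_t=y_t+\alpha_t\nabla V(y_t)$. There are two kinds of time intervals.

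- On $[t_{l-1}+\epsilon,t_l]$ we have $\sigma=0$, so $\mathbf X$ moves by $\sqrt2$ times the Brownian increment. The values of $\alpha$ at the two endpoints tend to $-\gamma_l/2$ and $\gamma_l/2$ as $\epsilon\to0$.
- On $[t_l,t_l+\epsilon]$, compare $\mathbf X$ with the path $z$ of Lemma 7(a), started at time $t_l$. By (9), the derivative of $z_t-\alpha_tb_t(z_t)$ is $-(I-\alpha_t\nabla b_t(z_t))b_t(z_t)$. Hence $\|y_{t_l+\epsilon}-y_{t_l}\|\le C(\sqrt{d\epsilon}+\epsilon\|\nabla V(y_{t_l})\|)$.

Take $Y_0=\mathbf X_0$ and $Z_l=(B_{t_l}-B_{t_{l-1}})/\sqrt{\gamma_l}$. By induction on $l$, $y_{t_l+\epsilon}\to Y_l$ in $L^2$. Since $y_{\tau+\epsilon}=\mathbf X_{\tau+\epsilon}$, Theorem 6 gives the result. □

## 7 Stability estimates for MYULA

In this section we assume H2 and (3), with the weaker restriction $L\gamma\le1/4$, and we normalize $\min V=0$. Set
$$\Gamma_{i,k}=\gamma_{i+1}+\dots+\gamma_k,\qquad\mathsf T_l={\rm Id}-\gamma_l(\nabla f+\nabla h^{\lambda_l}).$$
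Each $\mathsf T_l$ is nonexpansive. Let $\tilde\mu_k$ be the image of $\tilde\mu$ under ${\rm Id}+\lambda_{k+1}\nabla V$. This map is 2-Lipschitz and fixes $x^\star$.

The first lemma is a known smoothing estimate; see for instance Altschuler and Chewi [2024].

**Lemma 10.** *For $i<k$, ${\rm Lip}(Q_{i,k}\phi)\le\min\{{\rm Lip}(\phi),\ \|\phi\|_\infty/\sqrt{2\Gamma_{i,k}}\}$.*

*Proof.* The first bound follows by driving chains $X,X'$, started at $x,x'$, with the same noise. For the second, at step $l$ also move $\mathsf T_l(X'_{l-1})$ towards $\mathsf T_l(X_{l-1})$ by the distance $|x-x'|\gamma_l/\Gamma_{i,k}$, stopping if they meet. Then $X'_k=X_k$. The relative entropy of the modified path with respect to the chain started at $x'$ is at most
$$\sum_l\frac{(|x-x'|\gamma_l/\Gamma_{i,k})^2}{4\gamma_l}=\frac{|x-x'|^2}{4\Gamma_{i,k}} .$$
Pinsker's inequality concludes. □

**Lemma 11.** *For $i<k$, $\mathcal W(\tilde\mu_iQ_{i,k},\tilde\mu_k)\le C\,\mathsf E(\gamma_{i+1})\sqrt{\Gamma_{i,k}+1/L}$.*

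*Proof.* Let $X$ follow (2), and let $\bar X$ be the full-envelope chain with the same noise and $\bar X_i=X_i\sim\tilde\mu_i$. Proposition 1(a) and Corollary 9, applied to $\beta V$, give the required bound for the law of $\bar X_k$. It remains to compare $X_k$ with $\bar X_k$.

At step $l$, write $x=X_{l-1}$, $\bar x=\bar X_{l-1}$ and $y=Y_{l-1}={\rm prox}_V^{\lambda_l}(\bar x)$. The two drifts differ by $u_f+u_h$, where, by (1),
$$u_f=\nabla f(x)-\nabla f(\bar x-\lambda_l\nabla V(y)),\qquad u_h=\nabla h^{\lambda_l}(x)-\nabla h^{\lambda_l}(\bar x-\lambda_l\nabla f(y)).\tag{20}$$
With the convention $0/0=0$, cocoercivity and Young's inequality give
$$2\langle u_f,x-\bar x\rangle\ge\frac{|u_f|^2}{L_f}-L_f\lambda_l^2|\nabla V(y)|^2,\qquad2\langle u_h,x-\bar x\rangle\ge\frac{|u_h|^2}{L_h}-L_h\lambda_l^2|\nabla f(y)|^2 .$$
We also have $|u_f+u_h|^2\le L(|u_f|^2/L_f+|u_h|^2/L_h)$ and
$$|\nabla V|^2\le2LV,\qquad|\nabla f|^2\le2L_f(V+\Theta),\qquad\tilde\mu(V)\le d/\beta\le2d .\tag{21}$$
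It follows that
$$|X_l-\bar X_l|^2\le|X_{l-1}-\bar X_{l-1}|^2+4LL_f\gamma_l^3\{V(Y_{l-1})+\Theta\}.\tag{22}$$

Put $z=\bar X_i$. By (1) and convexity, $\langle\nabla V(y),\bar x-z\rangle\ge V(y)-V(z)$. With (21), this gives
$$\|\bar X_l-z\|^2\le\|\bar X_{l-1}-z\|^2-\gamma_l\mathbb EV(Y_{l-1})+2\gamma_l\{\mathbb EV(z)+d\}.$$
By smoothness and (21), $V(z)\le(1+L\lambda_{i+1})^2V(Y_i)\le2V(Y_i)$. Hence $\sum_{l=i+1}^k\gamma_l\mathbb EV(Y_{l-1})\le10d\,\Gamma_{i,k}$. Summing (22) yields
$$\|X_k-\bar X_k\|^2\le C\gamma_{i+1}^2LL_f(d+\Theta)\Gamma_{i,k}.\qquad\square$$

The decreasing steps convert this Wasserstein estimate into a total variation estimate, with no loss in the order and no dependence on the time horizon.

**Proposition 12.** *If $NL\gamma\ge1$, then $\|\tilde\mu_0Q_{0,n}-\tilde\mu\|_{\rm TV}\le C\,\mathsf E(\gamma)$.*

*Proof.* We use the decomposition
$$\tilde\mu_0Q_{0,n}-\tilde\mu_{n-1}Q_{n-1,n}=\sum_{j=0}^{K-1}\big(\tilde\mu_{jN}Q_{jN,(j+1)N}-\tilde\mu_{(j+1)N}\big)Q_{(j+1)N,n}.$$
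We have $\mathsf E(2^{-j}\gamma)\le C2^{-j}\mathsf E(\gamma)$ and $1/L\le N\gamma$. By Lemma 11, the two measures in the $j$-th bracket are at $\mathcal W$-distance at most $C2^{-j}\mathsf E(\gamma)\sqrt{N\gamma}$.

For $j\le K-2$, the remaining time $\Gamma_{(j+1)N,n}$ is at least $2^{-j-2}N\gamma$. By Lemma 10, the $j$-th term has total variation norm at most $C2^{-j/2}\mathsf E(\gamma)$. For $j=K-1$, the remaining time is $\gamma_n=2^{-K}\gamma$, and the bound is $C\sqrt{N2^{-K}}\,\mathsf E(\gamma)$. The sum is therefore at most $C\,\mathsf E(\gamma)$.

It remains to treat the last step. By (20) with $x=\bar x$, the measure $\tilde\mu_{n-1}Q_{n-1,n}$ is the law of $Y+\gamma_nv(Y)+\sqrt{2\gamma_n}Z_n$, where $Y\sim\tilde\mu$ and $|v|\le2|\nabla V|+L\gamma_n|\nabla f|$. Compare this step with the stationary Langevin diffusion for $\beta V$ on $[0,\gamma_n]$. Girsanov's theorem, Pinsker's inequality and (21) give
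$$\|\tilde\mu_{n-1}Q_{n-1,n}-\tilde\mu\|_{\rm TV}^2\le\gamma_n\,\tilde\mu(|\nabla V|^2+|v|^2)\le C\{L\gamma_nd+\gamma^2LL_f(d+\Theta)\}.$$
Since $L\gamma_n\le L\gamma/N^2\le(L\gamma)^3$, this is at most $C\,\mathsf E(\gamma)^2$. □

### 7.1 Proof of Theorem 2

Integration by parts gives $d=\int\langle\nabla V(y),y-x^\star\rangle\mu(dy)\le LD^2$. The hypothesis thus implies $NL\gamma\ge1$ and $N\ge M$. Set
$$u=\tfrac1{17}\sqrt{N\gamma/M}\ge6MD,\qquad p=\tilde\mu(|y-x^\star|>u).$$

Run $X$ from $x$ and $X'$ from $\tilde\mu_0$ with the same noise. For $k\le N$, Lemma 11 and Markov's inequality give
$$\mathbb P(|X'_k-x^\star|>3u)\le p+C\sqrt M\,\mathsf E(\gamma).$$
Moreover, $|X_k-X'_k|\le|x-X'_0|\le3u$ outside an event of probability at most $p$. Let $\mathsf B$ be the closed ball of center $x^\star$ and radius $6u$. At each time $k\le N$, each chain lies outside $\mathsf B$ with probability at most $p'=2p+C\sqrt M\,\mathsf E(\gamma)$.

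Among the first $N$ steps, form $M$ consecutive groups of $\lfloor N/M\rfloor$ steps. Each group has duration at least $N\gamma/(4M)$. By Lemma 10 and $12\sqrt2<17$, its kernel $Q$ satisfies $\|\delta_yQ-\delta_{y'}Q\|_{\rm TV}\le1$ for $y,y'\in\mathsf B$.

For probability measures $\nu,\nu'$, the positive and negative parts of $\nu-\nu'$ have mass $\|\nu-\nu'\|_{\rm TV}/2$. They are dominated by $\nu$ and $\nu'$ respectively. Therefore
$$\|(\nu-\nu')Q\|_{\rm TV}\le\tfrac12\|\nu-\nu'\|_{\rm TV}+2\nu(\mathsf B^c)+2\nu'(\mathsf B^c).$$
Iterating over the groups gives $\|\delta_xQ_{0,n}-\tilde\mu_0Q_{0,n}\|_{\rm TV}\le2^{1-M}+8p'$. With Proposition 12, we obtain
$$\|\delta_xQ_{0,n}-\tilde\mu\|_{\rm TV}\le C\{2^{-M}+p+\sqrt M\,\mathsf E(\gamma)\}.\tag{23}$$

Borell's lemma [Borell, 1974] states that if a log-concave probability measure gives mass at least $2/3$ to a symmetric convex set $\mathsf A$, then it gives mass at most $2^{-(t+1)/2}$ to $(t\mathsf A)^c$ for $t>1$. Apply it to the ball of radius $3D$ about $x^\star$, with $t=2M$. This gives $\mu(|y-x^\star|>u)\le2^{-M}$. By Proposition 1(b), $p\le2^{-M}+\sqrt d/N$. The first assertion follows from (23) and Proposition 1(b).

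The proof of (23) used only $L\gamma\le1/4$, $NL\gamma\ge1$, $N\ge M$ and $u\ge|x-x^\star|$. It therefore applies to $(f/\beta,h/\beta)$, for which $L$, $L_f$ and $\Theta$ are multiplied by $1/\beta\in[1,2]$. In that case $\tilde\mu$ becomes $\mu$ and $p\le2^{-M}$. This proves the second assertion. □

### 7.2 Proof of Theorem 3

H3 implies $2m\le L$, so $NL\gamma\ge1$ and $\gamma\le T_{\rm s}$. By (1), the map ${\rm prox}_h^{\lambda_l}$ shrinks distances by a factor of at most 2. Whichever of $f,h$ satisfies H3, the field $b=\nabla f+\nabla h^{\lambda_l}$ therefore obeys
$$\langle b(y)-b(y'),y-y'\rangle\ge\tfrac m2|y-y'|^2\qquad\text{for }|y-y'|\ge2R .$$
Cocoercivity then gives, for all $y,y'$,
$$|\mathsf T_l(y)-\mathsf T_l(y')|\le\max\{2R,\ e^{-m\gamma_l/4}|y-y'|\}.$$

Let ${\rm Lip}(\phi)\le1$ and $i<j<k$. Put $\psi=Q_{j,k}\phi$ and $\eta=e^{-m\Gamma_{j,k}/4}$. Coupling with the same noise shows that $|\psi(y)-\psi(y')|\le2R+\eta|y-y'|$. The function $\psi_1(y)=\inf_{y'}\{\psi(y')+\eta|y-y'|\}$ is thus $\eta$-Lipschitz, with $0\le\psi-\psi_1\le2R$. Lemma 10, applied to $\psi_1$ and to $\psi-\psi_1$, gives
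$${\rm Lip}(Q_{i,k}\phi)\le\eta+2R/\sqrt{2\Gamma_{i,j}} .$$
This is at most $1/2$ when $\Gamma_{i,j}$ and $\Gamma_{j,k}$ are both at least $32T_{\rm s}$. Since $\Gamma_{0,N}\ge N\gamma/2$ and every step is at most $T_{\rm s}$, iteration yields
$$\mathcal W(\delta_xQ_{0,N},\tilde\mu_0Q_{0,N})\le Ce^{-cN\gamma/T_{\rm s}}\,\mathcal W(\delta_x,\tilde\mu_0).$$

H3 and the identity $\beta\int\langle\nabla V(y),y-x^\star\rangle\tilde\mu(dy)=d$ give $\int|y-x^\star|^2\tilde\mu(dy)\le R^2+d/m$. Hence $\mathcal W(\delta_x,\tilde\mu_0)\le|x-x^\star|+2\sqrt{dT_{\rm s}}$. As $\Gamma_{N,n}\ge T_{\rm s}/4$, Lemma 10 gives
$$\|\delta_xQ_{0,n}-\tilde\mu_0Q_{0,n}\|_{\rm TV}\le C\big(\sqrt d+\sqrt m\,|x-x^\star|\big)e^{-cN\gamma/T_{\rm s}} .$$
Propositions 12 and 1(b) complete the first assertion. The pair $(f/\beta,h/\beta)$ satisfies H3 with the same constants, and for it $\tilde\mu$ becomes $\mu$. This gives the second. □
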